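# A Short Proof of the Deep Boosting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the learning guarantee of Cortes, Mohri and Syed (2014) for convex ensembles drawn from several hypothesis sets. The main idea is to subtract the weighted complexity term *inside* the supremum of the usual Rademacher analysis. An elementary contraction inequality then makes the whole expression linear in the mixture weights, which leaves a maximum of one random variable per hypothesis set. The proof needs no random approximation of the ensemble, no auxiliary function classes and no counting. It yields the original theorem with its exact constants, through a stronger bound in which the factor 4 becomes 3 and the logarithmic factor in the sample size disappears.

## 1. Introduction

Margin bounds are the standard explanation for the generalization of boosting and other voting methods. Schapire et al. (1997) obtained them by approximating an ensemble with the average of a few randomly sampled members. Koltchinskii & Panchenko (2002) replaced that sampling argument with a direct analysis based on Rademacher complexity, which is both shorter and tighter. Both bounds charge every ensemble for the complexity of the entire base class.

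Cortes, Mohri & Syed (2014) gave a finer guarantee for a base class made of $p$ families $H_1,\dots,H_p$. It charges an ensemble only for the average of the complexities of these families, weighted by its own mixture coefficients. This result is the basis of their DeepBoost algorithm. It has since been applied to kernel methods (Cortes et al., 2015) and extended to multi-class classification (Kuznetsov et al., 2014) and structured prediction (Cortes et al., 2016).

Their proof, which is the simplest earlier one we know of, runs the sampling argument on top of the Rademacher analysis. The reason they give is that the direct analysis only sees the complexity of the full convex hull, in which the weights of a particular ensemble play no role. Can the direct analysis be made to keep track of the weights? Can it do so without any loss in the constants?

This paper answers both questions positively. We state a strengthened bound and deduce the original theorem from it (Section 2), then describe the argument and its relation to earlier work (Section 3). The complete proof is in Appendix A. It uses two textbook facts: McDiarmid's inequality and the symmetrization inequality.

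## 2. Learning guarantees for convex ensembles

Let $H_1,\dots,H_p$ be non-empty families of functions from $\mathcal X$ to $[-1,+1]$. This is the range used by Cortes et al. (2014) in their proof, when they apply Hoeffding's inequality, and in their algorithm. Their Section 2 speaks of real-valued functions, but the theorem is false without a bound on the range (Appendix C.1).

Let $\mathcal F$ be the set of ensembles $f=\sum_{t=1}^T\alpha_th_t$, where $T\ge1$, $\alpha_t\ge0$, $\sum_t\alpha_t=1$ and $h_t\in H_{k_t}$. We treat different representations of one function as different elements of $\mathcal F$, so our bounds hold for all representations at once.

The sample $S=((x_1,y_1),\dots,(x_m,y_m))$ consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. The generalization error, the empirical margin error and the Rademacher complexity are

$$
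R(f)=\Pr_{(x,y)\sim\mathcal D}[yf(x)\le0],\qquad
\widehat R_{S,\rho}(f)=\frac1m\sum_{i=1}^m1_{y_if(x_i)\le\rho},
$$

$$
\mathfrak R_m(H)=\operatorname*{E}_{S,\boldsymbol\sigma}\Big[\sup_{h\in H}\frac1m\sum_{i=1}^m\sigma_ih(x_i)\Big],
$$

where $\sigma_1,\dots,\sigma_m$ are uniform signs, independent of each other and of $S$. As usual, all suprema are assumed measurable. We prove the following bound.

**Theorem 1.** *Let $p>1$, $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $f=\sum_{t=1}^T\alpha_th_t\in\mathcal F$ satisfies*

$$
R(f)\le\widehat R_{S,\rho}(f)+\frac3\rho\sum_{t=1}^T\alpha_t\mathfrak R_m(H_{k_t})+\frac2\rho\sqrt{\frac{\log p}{m}}+\sqrt{\frac{\log\frac1\delta}{2m}}.
$$

The original theorem follows by comparing terms.

**Corollary 2** (Theorem 1 of Cortes et al., 2014). *Under the same assumptions, with probability at least $1-\delta$ over $S$, every $f=\sum_{t=1}^T\alpha_th_t\in\mathcal F$ satisfies*

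$$
\begin{aligned}
R(f)\le{}&\widehat R_{S,\rho}(f)+\frac4\rho\sum_{t=1}^T\alpha_t\mathfrak R_m(H_{k_t})+\frac2\rho\sqrt{\frac{\log p}{m}}\\
&+\sqrt{\Big\lceil\frac4{\rho^2}\log\Big[\frac{\rho^2m}{\log p}\Big]\Big\rceil\frac{\log p}{m}+\frac{\log\frac2\delta}{2m}}.
\end{aligned}
$$

*Proof.* If $\rho^2m\ge\log p$, the ceiling is non-negative. Rademacher complexities are non-negative too, so each term is at least its counterpart in Theorem 1. If $\rho^2m<\log p$, the third term exceeds 2, and the inequality is trivial whenever its right-hand side is defined. $\square$

For fixed $\delta$, Theorem 1 also improves the remainder $C(m,p)$ of Cortes et al. (2014) from $O\Big(\sqrt{\frac{\log p}{\rho^2m}\log\frac{\rho^2m}{\log p}}\Big)$ to $O\Big(\sqrt{\frac{\log p}{\rho^2m}}\Big)$ in the non-trivial range $\rho<1$.

## 3. Proof technique

### 3.1. Outline

We consider the supremum over $f$ of the generalization gap *minus the complexity term of $f$*, and bound it in three steps.

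1. The subtracted term does not depend on the sample, so McDiarmid's inequality reduces the problem to the expectation of this supremum.
2. A contraction inequality (Lemma 3) removes the margin loss. What remains, including the complexity term, is linear in the mixture weights. It is therefore at most a maximum over the $p$ families.
3. In that maximum, the complexity of each family cancels the mean of its own variable. Only the fluctuations are left, and they contribute $2\sqrt{(\log p)/m}$.

### 3.2. Relation to previous work

The proof of Cortes et al. (2014) starts from the margin bound of Koltchinskii & Panchenko (2002), which already requires McDiarmid's inequality, symmetrization and contraction. It applies that bound to auxiliary classes of $n$-term averages, takes a union bound over up to $p^n$ such classes, and takes another over $n$. It then compares the ensemble with a random $n$-term average by two applications of Hoeffding's inequality, and chooses $n$ using the Lambert function.

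Our argument uses only the three ingredients of the initial margin bound and an estimate for the maximum of $p$ variables. It also avoids one step of the original proof that is not valid as written (Appendix C.2).

Most of the ideas we use have earlier sources:

- The combination of a ramp loss with McDiarmid's inequality is that of Koltchinskii & Panchenko (2002).
- Keeping a penalty inside a Rademacher supremum is familiar from work on offset complexities (Liang et al., 2015; Foster et al., 2015).
- Step 3 is the known argument for the Rademacher complexity of a union of classes, as given by Maurer et al. (2014); see also Hussain & Shawe-Taylor (2011). We center each class at its own complexity, where they use the largest one.
- Lemma 3 is a variant of the contraction principle (Ledoux & Talagrand, 1991). Its proof treats one coordinate at a time in the presence of an arbitrary additive term, following Meir & Zhang (2003).

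We have not found Lemma 3 itself in the literature. It uses the monotonicity of the loss to obtain multipliers $1+\sigma_i$, whose second moment is half that of the usual $2\sigma_i$. This gives exactly the constant 2 of the original $\sqrt{(\log p)/m}$ term. The usual multipliers would give $2\sqrt2$ (Appendix B).

## 4. Conclusion

We showed that the deep boosting guarantee follows from a direct Rademacher analysis once the complexity term is placed inside the supremum. The resulting bound is stronger than the original one. The proof also explains why the complexities enter through their weighted average: this penalty is linear in the mixture weights, so after contraction it suffices to control the base hypotheses. The same approach may simplify the multi-class and structured prediction versions of the theorem, which we have not treated.

## A. Proof of Theorem 1

For $z=(x,y)$, write $\bar f(z)=yf(x)\in[-1,+1]$. Let $z_i=(x_i,y_i)$, and let $\mathcal D[g]$ denote the expectation of $g(z)$ for $z\sim\mathcal D$. We use two standard facts.

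**McDiarmid's inequality** (McDiarmid, 1989; Boucheron et al., 2013, Theorem 6.2 and its proof). Let $G$ be a function of $m$ independent random variables that changes by at most $c/m$ when any one of them changes. Then, for $\lambda>0$ and $\delta\in(0,1)$,

$$
\operatorname E e^{\lambda(G-\operatorname EG)}\le e^{\lambda^2c^2/(8m)},\qquad
\Pr\Big[G>\operatorname EG+c\sqrt{\tfrac{\log(1/\delta)}{2m}}\Big]\le\delta.\tag{1}
$$

**Symmetrization** (see Mohri et al., 2012, proof of Theorem 3.1). For any family $H$ of functions with values in $[-1,+1]$,

$$
\operatorname E\sup_{h\in H}\Big[\frac1m\sum_{i=1}^m\bar h(z_i)-\mathcal D[\bar h]\Big]\le2\operatorname E\sup_{h\in H}\frac1m\sum_{i=1}^m\sigma_i\bar h(z_i)=2\,\mathfrak R_m(H).\tag{2}
$$

The equality holds because, given $S$, the $\sigma_iy_i$ are again independent uniform signs.

### A.1. Contraction inequality

**Lemma 3.** *Let $\phi,\psi\colon\mathbb R\to\mathbb R$ be non-decreasing, with $\phi(u)+\psi(u)=u$ for all $u$. For any bounded $A\colon\mathcal F\to\mathbb R$,*

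$$
\begin{aligned}
&\operatorname E\sup_{f\in\mathcal F}\Big[A(f)+\sum_{i=1}^m\big(\phi(\bar f(z_i))-\mathcal D[\phi(\bar f)]\big)\Big]\\
&\qquad\le\operatorname E\sup_{f\in\mathcal F}\Big[A(f)+\sum_{i=1}^m\big((1+\sigma_i)\bar f(z_i)-\mathcal D[\bar f]\big)\Big].
\end{aligned}
$$

*Proof.* It suffices to treat $m=1$. Indeed, the summands can then be replaced one at a time: to replace the $i$th, condition on all $(z_j,\sigma_j)$ with $j\ne i$ and absorb the other summands into $A$.

Let $m=1$, $z=z_1$ and $B(f)=A(f)-\mathcal D[\bar f]$. The bracket on the left equals

$$
\tfrac12\big[B(f)+2\phi(\bar f(z))\big]+\tfrac12\,\mathcal D\big[B(f)+2\psi(\bar f)\big].
$$

Maximize the two halves separately and move the second supremum inside $\mathcal D$. Since $z\sim\mathcal D$, the left-hand side of the lemma is at most

$$
\tfrac12\operatorname*{E}_z\sup_{f,g\in\mathcal F}\big[B(f)+B(g)+2\phi(\bar f(z))+2\psi(\bar g(z))\big].\tag{3}
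$$

By monotonicity, $\phi(u)+\psi(v)\le\max(u,v)$ for all $u,v$. The bracket in (3) is thus at most $B(f)+B(g)+2\max(\bar f(z),\bar g(z))$. Whichever of $f$ and $g$ attains this maximum, it follows that (3) is at most

$$
\tfrac12\operatorname*{E}_z\sup_{f\in\mathcal F}\big[B(f)+2\bar f(z)\big]+\tfrac12\sup_{f\in\mathcal F}B(f).
$$

This is the right-hand side of the lemma, since $1+\sigma_1$ is uniform on $\{0,2\}$. $\square$

### A.2. Margin bound

*Proof of Theorem 1.* Write $r_k=\mathfrak R_m(H_k)$ and $r(f)=\sum_t\alpha_tr_{k_t}$. Let $\phi(u)=\min(\max(u,0),\rho)$, and note that both $\phi$ and $\psi(u)=u-\phi(u)$ are non-decreasing. Define

$$
\Psi(S)=\sup_{f\in\mathcal F}\Big[\frac1m\sum_{i=1}^m\phi(\bar f(z_i))-\mathcal D[\phi(\bar f)]-3r(f)\Big].
$$

*Step 1: reduction to an expectation.* Since $\rho1_{u\le0}\le\rho-\phi(u)\le\rho1_{u\le\rho}$, every $f\in\mathcal F$ satisfies

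$$
\rho\big(R(f)-\widehat R_{S,\rho}(f)\big)\le3r(f)+\Psi(S).
$$

Changing one sample point changes $\Psi$ by at most $\rho/m$. By (1), with probability at least $1-\delta$, we have $\Psi\le\operatorname E\Psi+\rho\sqrt{\log(1/\delta)/(2m)}$. It remains to show that $\operatorname E\Psi\le2\sqrt{(\log p)/m}$.

*Step 2: reduction to the base families.* Let

$$
L(f)=\frac1m\sum_{i=1}^m(1+\sigma_i)\bar f(z_i)-\mathcal D[\bar f],\qquad Z_k=\sup_{h\in H_k}L(h).
$$

Since $L$ is linear, $L(f)-3r(f)=\sum_t\alpha_t\big(L(h_t)-3r_{k_t}\big)\le\max_k(Z_k-3r_k)$. Separating the terms containing $\sigma_i$ from the others and using (2) gives $\operatorname EZ_k\le r_k+2r_k$. Therefore, by Lemma 3 with $A(f)=-3m\,r(f)$,

$$
\operatorname E\Psi\le\operatorname E\sup_{f\in\mathcal F}\big[L(f)-3r(f)\big]\le\operatorname E\max_{k}\,(Z_k-\operatorname EZ_k).\tag{4}
$$

*Step 3: the maximum of $p$ variables.* For fixed $S$, flipping one sign changes $Z_k$ by at most $2/m$. Changing $z_i$ changes $Z_k$ by at most $2(1+\sigma_i)/m$, and hence changes $\operatorname E_{\boldsymbol\sigma}Z_k$ by at most $2/m$. Applying (1) first over $\boldsymbol\sigma$ and then over $S$ gives, for any $\lambda>0$,

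$$
\operatorname Ee^{\lambda(Z_k-\operatorname EZ_k)}\le e^{\lambda^2/(2m)}\operatorname*{E}_Se^{\lambda(\operatorname E_{\boldsymbol\sigma}Z_k-\operatorname EZ_k)}\le e^{\lambda^2/m}.
$$

By (4) and Jensen's inequality,

$$
\operatorname E\Psi\le\frac1\lambda\log\sum_{k=1}^p\operatorname Ee^{\lambda(Z_k-\operatorname EZ_k)}\le\frac{\log p}{\lambda}+\frac\lambda m.
$$

The choice $\lambda=\sqrt{m\log p}$ gives $\operatorname E\Psi\le2\sqrt{(\log p)/m}$. $\square$

## B. Alternative constants

This appendix and the next are not used in the proof.

Standard tools give Lemma 3 with $2\sigma_i\bar f(z_i)$ as the $i$th summand on the right. To see this, symmetrize with $A$ split into two halves. Then apply the contraction lemma of Meir & Zhang (2003), which states that for any 1-Lipschitz $\phi$ and any bounded $c$,

$$
\operatorname*{E}_{\boldsymbol\sigma}\sup_f\Big[c(f)+\sum_i\sigma_i\phi(\bar f(z_i))\Big]\le\operatorname*{E}_{\boldsymbol\sigma}\sup_f\Big[c(f)+\sum_i\sigma_i\bar f(z_i)\Big].
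$$

Appendix A.2 can then be repeated with penalty $2r(f)$ and $L(f)=\frac2m\sum_i\sigma_i\bar f(z_i)$. Now $\operatorname EZ_k=2r_k$, and changing one pair $(z_i,\sigma_i)$ changes $Z_k$ by at most $4/m$. Step 3 gives $\operatorname E\Psi\le(\log p)/\lambda+2\lambda/m$.

Theorem 1 therefore also holds with the constants $(3,2)$ replaced by $(2,2\sqrt2)$. That version does not imply Corollary 2 when the $r_k$ are small and $\log(1/\delta)$ is large, which is why we use Lemma 3.

## C. Additional remarks

In both examples below, $x$ is uniform on $\mathcal X=\{1,\dots,2m\}$ and $y=+1$. Every sample thus misses at least half of $\mathcal X$.

### C.1. Range of the base functions

Take $\rho=1$, $p=2m$ and $H_k=\{h_k\}$ with $h_k(x)=2m\,1_{x=k}$. Each $\mathfrak R_m(H_k)$ is zero. The ensemble $f=\frac1m\sum_ih_{x_i}$ is at least 2 on the sample and zero elsewhere, so $\widehat R_{S,1}(f)=0$ and $R(f)\ge\frac12$. For fixed $\delta$, however, the right-hand side of Corollary 2 tends to zero as $m\to\infty$. The assumption on the range therefore cannot be dropped from the original theorem.

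### C.2. Margin inequality in the original proof

Let $R_\rho(g)=\Pr[yg(x)\le\rho]$. The proof of Cortes et al. (2014) uses a high-probability bound of the form

$$
R_\rho(g)-\widehat R_{S,\rho}(g)\le\frac2\rho\mathfrak R_m(G)+\sqrt{\frac{\log(1/\delta)}{2m}}\qquad\text{for all }g\in G.
$$

The standard margin bound has $R(g)$ in place of $R_\rho(g)$, and the displayed version can fail. Take $\rho=\frac12$ and $G=\{\frac12+\epsilon1_U\colon U\subseteq\mathcal X\}$ for a small $\epsilon>0$, so that $\mathfrak R_m(G)\le\epsilon$. When $U$ is the set of sample points, $\widehat R_{S,\rho}(g)=0$ while $R_\rho(g)\ge\frac12$.

The natural repair is to use two distinct intermediate margins, which changes the constants produced by that argument. Corollary 2 shows that the theorem is nevertheless correct with the constants originally stated.
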